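# Exactness of the Improved Laplace Approximation: a Characterisation of the Gaussian and Student Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal likelihoods and marginal posterior densities are commonly computed by Laplace's method followed by numerical re-normalisation. The improved Laplace approximation of Ruli, Sartori and Ventura does this one coordinate at a time, and it is very accurate for Student-type integrands on which the standard formula fails. We study when the method is exact. For an analytic integrand on $\mathbb R^d$ with non-degenerate conditional modes, we prove that if any one of the intermediate conditional densities used by the method is exact in an open set of coordinate systems, then the integrand is Gaussian or Student. The hypothesis concerns a single integrand and involves no asymptotics. The same conclusion holds if the relative error is $o(n^{-1})$ on a fixed neighbourhood of the mode. It also holds if the Tierney–Kadane approximation of scalar marginals is exact for all large sample sizes. These results give a counterpart for marginal densities, in every dimension $d\ge2$, of Daniels's classification of exact saddlepoint approximations.

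## 1 Background

Many problems of likelihood and Bayesian inference come down to an integral

$$I=\int_{\mathbb R^d}H(x)\,dx,\qquad H=e^{-h},\tag{1}$$

where $H$ is a posterior kernel, or the joint density of data and random effects. If $\hat x$ minimises $h$ and $V$ is the Hessian of $h$, the Laplace approximation of (1) is $I^{L}=(2\pi)^{d/2}|V(\hat x)|^{-1/2}H(\hat x)$.

Tierney and Kadane (1986) approximate a marginal of $p=H/I$ by applying this formula to the nuisance coordinates and re-normalising. For the integrand $H^n$, the relative error is $O(n^{-1})$ on a fixed neighbourhood of the mode and $O(n^{-3/2})$ at distances of order $n^{-1/2}$. Ruli, Sartori and Ventura (2015) apply the construction to each conditional density in the chain rule for $p$. They then recover $I$ from the identity $I=H(x)/p(x)$, as in Chib (1995).

One of their experiments concerns a ten-dimensional $t$/skew-$t$ density. The standard formula gives $0.013$ for its integral, and their method gives $0.9981$. There is no sample size in this example. The high-dimensional theory of Tang and Reid (2021) and Katsevich and Katsevich (2026), which needs a concentrating integrand, does not account for it. The method is in fact exact there, and one would like to know for which other integrands this happens.

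The closest earlier result is due to Daniels (1980); see also Blæsild and Jensen (1985). In one dimension, the re-normalised saddlepoint approximation is exact for all sample sizes only for the normal, gamma and inverse Gaussian laws. Harremoës (2018) studies related questions for exponential families, and Kontsevich and Odesskii (2024) construct many multivariate Fourier integrals whose expansions stop at the first term. Non-Gaussian cases of exact Laplace marginals were already noted by Tierney and Kadane (1986), but we know of no classification for marginal densities.

In one chosen coordinate system, exact integrands abound: every product of univariate functions is an example. In this paper we classify the integrands whose exactness survives a small rotation of the coordinates. They are precisely the Gaussian and Student kernels. In contrast with Daniels's theorem, the main result needs only one integrand, so it applies to the posterior from a single data set.

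For a single integrand there is no expansion whose coefficients can be set to zero. We use instead the differential equation of John (1938), which integrals over planes must satisfy. Imposing it on the Laplace approximation, and examining poles at complex planes, forces the contours of $H$ to be ellipsoids. A random walk argument then determines the radial profile.

Section 2 states and proves the results. Section 3 applies them to examples, and Section 4 describes what remains open.

## 2 Exactness of the improved Laplace approximation

Throughout, $d\ge2$, $h$ is real analytic on $\mathbb R^d$, $h(x)\to\infty$ as $|x|\to\infty$, $I<\infty$, and

$$v^{\mathsf T}V(x)v>0\quad\text{whenever } v\ne0\text{ and }v^{\mathsf T}\nabla h(x)=0.\tag{2}$$

Condition (2) says that every conditional stationary point is a non-degenerate minimum. It holds if $V$ is positive definite, but it also allows heavy tails. It implies that $h$ has exactly one stationary point on each line. Hence the sets $K_u=\{h\le u\}$ are convex, and each affine plane $F$ contains a unique stationary point $x_F$ of $h|_F$, which depends analytically on $F$.

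For a plane of dimension $k$, put

$$R(F)=\int_FH,\qquad L(F)=(2\pi)^{k/2}|V_F|^{-1/2}H(x_F),$$

where $V_F$ is the restriction of $V(x_F)$ to the directions of $F$. For $k=0$ both equal $H$. We write $R_n$ and $L_n$ for the same quantities computed from $H^n$.

A *frame* is an orthonormal basis $\varepsilon_1,\dots,\varepsilon_d$. With $E_q=\operatorname{span}(\varepsilon_{q+1},\dots,\varepsilon_d)$, let

$$\tilde p(x)=\prod_{q=1}^d\frac{L(x+E_q)}{\int_{\mathbb R}L(x+t\varepsilon_q+E_q)\,dt}.\tag{3}$$

With $R$ in place of $L$, this is the chain rule for $p(x)$. The improved Laplace approximation is $I^{iL}=H(\hat x)/\tilde p(\hat x)$.

We say that *the $q$th factor is exact* if $R/L$ is constant on the planes

$$F_t=\hat x+t\varepsilon_q+E_q,\qquad t\in\mathbb R.$$

This means that the method returns the true conditional density of the $q$th coordinate when the earlier ones are at their modal values. The $d$th factor is always exact.

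The ratio $R/L$ is affine invariant, and exactness of the $q$th factor depends only on the pair $E_q\subset E_{q-1}$. In proving the theorems we may therefore assume that $\hat x=0$, $h(0)=0$ and $V(0)$ is the identity. The Gaussian and Student kernels are then given by

$$h(x)=\lambda^{-1}\log\left(1+\tfrac12\lambda|x|^2\right),\qquad 0\le\lambda<2/d.\tag{4}$$

Here $\lambda=0$ means $|x|^2/2$, and $\lambda>0$ gives $2/\lambda-d$ degrees of freedom.

We record three elementary facts. First,

$$R(F)=\int_0^\infty e^{-u}\operatorname{vol}_k(K_u\cap F)\,du.$$

For $u\ge1$, the set $K_u$ contains a fixed ball about the origin, and hence the midpoints between that ball and $K_u\cap F$. Thus $\operatorname{vol}_k(K_u\cap F)\le C\operatorname{vol}_d(K_u)$ uniformly in $F$. By dominated convergence, $R$ is finite and continuous.

Second, $R_n/L_n=1+b/n+O(n^{-2})$, where, with the summation convention,

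$$b=-\tfrac18h_{ijlm}W^{ij}W^{lm}+h_{ijl}h_{mrs}\left(\tfrac18W^{ij}W^{lm}W^{rs}+\tfrac1{12}W^{im}W^{jr}W^{ls}\right).\tag{5}$$

Derivatives are taken at $x_F$ in any linear coordinates on $F$, and $(W^{ij})$ is the inverse of $(h_{ij})$. We write $b=b(x,E)$ when $x_F=x$ and $F=x+E$. If the section of $K_{h(x_F)+\delta}$ by $F$ has volume $C\delta^{k/2}\{1+\beta\delta+o(\delta)\}$, then integration against $ne^{-n\delta}$ gives

$$b=(1+k/2)\beta.\tag{6}$$

Third, suppose that $h$ is radial, with $h=u$ on the sphere $|x|^2=s(u)$. For a plane tangent to this sphere, $V_F$ is $2/s'(u)$ times the identity, and

$$\frac{R(F)}{L(F)}=\frac1{\Gamma(1+k/2)}\int_0^\infty\left\{\frac{s(u+v)-s(u)}{s'(u)}\right\}^{k/2}e^{-v}\,dv.\tag{7}$$

For (4) we have $s'(u)=2e^{\lambda u}$, so (7) does not depend on $u$. All factors are then exact in all frames. The same is true of $H^n$, which is again Gaussian or Student.

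**Theorem 2.1.** *Fix $q$ with $2\le q\le d-1$. The following are equivalent.*

*(i) $H$ is proportional to a Gaussian or Student density.*

*(ii) The $q$th factor is exact for every frame in some non-empty open set.*

*(iii) For every frame in some non-empty open set, and every fixed $t$ near zero,*

$$\frac{R_n(F_t)}{L_n(F_t)}=\frac{R_n(F_0)}{L_n(F_0)}\{1+o(n^{-1})\}.$$

**Proof.** We have seen that (i) implies (ii) and (iii). We prove the two converses together, setting $\theta=1$ under (ii) and $\theta=0$ under (iii).

Let $k=d-q$, and fix a frame in the open set. All hypotheses pass to any subspace of dimension $k+2$ that contains $E_{q-1}$. These subspaces cover $\mathbb R^d$ and share a line. If $h$ has the form (4) on each, it has that form on $\mathbb R^d$, with $\lambda<2/d$ by integrability. So assume that $d=k+2$.

*Step 1: a differential identity.* Write $x=(y,z)\in\mathbb R^2\times\mathbb R^k$, with $E_q=\{y=0\}$. Consider the planes $y=t+Sz$, where now $t\in\mathbb R^2$ and $S\in\mathbb R^{2\times k}$. Let $\hat z$, $m$ and $W$ be the minimiser, the minimum and the Hessian at the minimum of $z\mapsto h(t+Sz,z)$. Put

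$$A=-\tfrac12\log|W|,\qquad \ell=e^{A-m}.$$

These functions and $b$ are analytic in $(t,S)$.

Let $\partial_t$ be the gradient in $t$, and $\partial_\alpha$ the gradient in the $\alpha$th column of $S$. Write $v\wedge w=v_1w_2-v_2w_1$, and define

$$J_\alpha=\frac{\partial^2}{\partial t_1\partial S_{2\alpha}}-\frac{\partial^2}{\partial t_2\partial S_{1\alpha}}.$$

John's equation is $J_\alpha\int g(t+Sz,z)\,dz=0$. For smooth compactly supported $g$, it follows by differentiating under the integral. By approximation in $L^1$, it holds in the sense of distributions for every integrable $g$.

Apply it to $e^{-nh}$ multiplied by a cut-off equal to one near the conditional minimum. Up to a function of $n$, the logarithm of the integral is $f=-nm+A+b/n+O(n^{-2})$. By the Morse lemma with parameters, this expansion may be differentiated term by term. Now

$$e^{-f}J_\alpha e^f=J_\alpha f+\partial_tf\wedge\partial_\alpha f,\qquad \partial_\alpha m=\hat z_\alpha\,\partial_tm.$$

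Equating the coefficients of $n^2$, $n$ and $1$ to zero shows that $e^{nm-A}J_\alpha e^{-nm+A}$ does not depend on $n$ and equals

$$B_\alpha=\partial_tm\wedge(\partial_\alpha b-\hat z_\alpha\,\partial_tb).$$

In particular, $J_\alpha\ell=B_\alpha\ell$.

We claim that there are *rational* functions $\Gamma_\alpha(S)$, with values in $\mathbb R^2$, such that

$$B_\alpha+(\theta\,\partial_tA-\partial_tm)\wedge\Gamma_\alpha(S)=0\tag{8}$$

for all $t$, and all $S$ away from the poles. Since $\hat z(0,S)=0$ and $W(0,S)=I_k+S^{\mathsf T}S$, implicit differentiation shows that the Taylor coefficients at $t=0$ of $m$, $\partial_tA$, $b$ and $B_\alpha$ are rational in $S$.

Under (iii), analyticity gives $b(t,S)=b(0,S)$, first along an open set of lines through $t=0$ and then everywhere. We may take $\Gamma_\alpha=\partial_\alpha b(0,S)$.

Under (ii), we have $\int H(t+Sz,z)\,dz=c(S)\ell(t,S)$ on a non-empty open set $\mathcal U\times\mathcal S$, with $c$ positive and continuous. There, in the sense of distributions,

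$$c\,B_\alpha\ell+\partial_t\ell\wedge\partial_\alpha c=0.\tag{9}$$

Suppose that the claim fails. Then the power series $B_\alpha$ is outside the span, over the field of rational functions of $S$, of the two components of $\partial_t(A-m)$. Hence, for $S$ in an open subset of $\mathcal S$, the components of $\partial_t\ell(\cdot,S)$ span a space of constant dimension that does not contain $(B_\alpha\ell)(\cdot,S)$. By analyticity, this remains true after restriction to $\mathcal U$.

Locally in $S$, we can therefore choose a smooth $\varphi(t,S)$, compactly supported in $t\in\mathcal U$, with

$$\int\varphi\,\partial_t\ell\,dt=0,\qquad\int\varphi B_\alpha\ell\,dt=1.$$

Testing (9) against $\varphi(t,S)\chi(S)$ gives $\int c\chi\,dS=0$ for every test function $\chi$ with small support. This contradicts $c>0$ and proves (8).

*Step 2: poles at complex planes.* For $x\ne0$, let $T_x=\nabla h(x)^\perp$. Let $\mathcal F$ consist of all $(x,e_1,\dots,e_{k+1})$ such that the $e_j$ form a $V(x)$-orthonormal basis of $T_x$ and $(e_1,\dots,e_{k+1},\nabla h(x))$ is positively oriented. This is a connected analytic manifold. To each of its points associate the pencil

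$$E(\tau)=\operatorname{span}\{e_1,\dots,e_{k-1},v(\tau)\},\qquad v(\tau)=e_k+\tau e_{k+1},$$

with slope matrix $S(\tau)$. Let $N(S)$ be a common denominator of the $\Gamma_\alpha$. Call a point of $\mathcal F$ *good* if the complex plane $E(i)$ is a graph over $z$ and $N\{S(i)\}\ne0$.

Fix a good point. Along the pencil, $\partial_tm$ is the fixed non-zero vector $\partial h(x)/\partial y=(m_1,m_2)$. Since the planes stay tangent at $x$, the $\alpha$th column of $S'(\tau)$ is $\mu_\alpha(\tau)(-m_2,m_1)$, with $\mu_\alpha$ rational and regular at $i$. Also $t(\tau)=y-S(\tau)z$. The chain rule and (8) give the identity of rational functions

$$\frac d{d\tau}b\{x,E(\tau)\}=\sum_\alpha\mu_\alpha B_\alpha=\sum_\alpha\mu_\alpha(\partial_tm-\theta\,\partial_tA)\wedge\Gamma_\alpha.\tag{10}$$

In the displayed basis of $E(\tau)$, the Hessian is $\operatorname{diag}(1,\dots,1,1+\tau^2)$. Let $C(\tau)=h'''(x)[v,v,v]$. By (5),

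$$b\{x,E(\tau)\}=\frac{5\,C(\tau)^2}{24(1+\tau^2)^3}+\frac{\text{polynomial}}{(1+\tau^2)^2}.$$

When the plane is translated with velocity $\xi$, its conditional minimum and $A$ have derivatives

$$\dot x=\xi-\sum_{j<k}V[e_j,\xi]e_j-\frac{V[v,\xi]}{1+\tau^2}v,\qquad
\dot A=-\frac12\sum_{j<k}h'''[e_j,e_j,\dot x]-\frac{h'''[v,v,\dot x]}{2(1+\tau^2)}.$$

Thus $\partial_tA$ has a pole of order at most two at $i$, and of order at most one if $C(i)=0$.

If $C(i)\ne0$, the left side of (10) would have a pole of order four. Hence $C(i)=0$. The right side then has at most a simple pole. The derivative of a rational function cannot have a simple pole, so $b\{x,E(\tau)\}$ is regular at $i$, and by conjugation at $-i$. It is also bounded at infinity, since $E(\infty)$ is a real plane. At every good point, therefore,

$$C(i)=0,\qquad b\{x,E(\tau)\}\text{ does not depend on }\tau.\tag{11}$$

*Step 3: the level sets are spheres.* Write the basis matrix of $E(i)$ in blocks $Y$ and $Z$, so that $S(i)=YZ^{-1}$. The analytic function $\det Z$ is not identically zero on $\mathcal F$, as is seen at a point where $e_1,\dots,e_k$ span $\{y=0\}$. For each irreducible complex factor $N_1$ of $N$, the function $(\det Z)^{\deg N_1}N_1(YZ^{-1})$ is a polynomial in $(Y,Z)$, and so is analytic on $\mathcal F$. There are two cases.

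*Case A: one of these functions vanishes identically.* Let $x\to0$ along rays. We find that $N_1$ vanishes at the slope, whenever it is defined, of

$$g\,\operatorname{span}(\varepsilon_1,\dots,\varepsilon_{k-1},\varepsilon_k+i\varepsilon_{k+1})$$

for every $g\in SO(d)$. By analytic continuation, the same holds for $g\in SO(d,\mathbb C)$. The reflection $\varepsilon_d\mapsto-\varepsilon_d$ fixes this span, so we may allow $g\in O(d,\mathbb C)$.

By Witt's extension theorem, these are all the complex $k$-planes on which the Euclidean bilinear form has rank $k-1$. Their slopes form a non-empty Zariski-open subset of the zero set of $\Delta(S)=\det(I_k+S^{\mathsf T}S)$. Thus $N_1$ vanishes on a component of that set, and being irreducible it divides $\Delta$.

It follows that the Euclidean Gram determinant of $E(i)$ vanishes throughout $\mathcal F$. Choose the $e_j$ to be orthogonal for the Euclidean product as well. Then $|e_k|=|e_{k+1}|$, whatever the ordering. So $V(x)$ is a multiple of the identity on $T_x$. Each level set is a compact, connected, totally umbilic hypersurface of dimension at least two, and hence is a sphere.

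*Case B: none vanishes identically.* Good points are then dense, and (11) holds on all of $\mathcal F$. Its first part says that the cubic form $h'''(x)$ vanishes on the complex null vectors of $V(x)$ in $T_x$. Hence it is divisible on $T_x$ by the quadratic form $V(x)$.

Choose $\xi$ with $\xi^{\mathsf T}\nabla h(x)=1$. Near $x$, the level set consists of the points $x+v-f(v)\xi$, $v\in T_x$, where

$$f(v)=\tfrac12V[v,v]+\tfrac16h'''[v,v,v]-\tfrac12V[v,v]V[v,\xi]+O(|v|^4).$$

We use the theorem of Maschke, Pick and Berwald (Nomizu and Sasaki, 1994, Chap. II, Theorem 4.5). It states that a connected non-degenerate hypersurface of dimension at least two lies on a quadric if its affine cubic form vanishes. That form vanishes exactly when the cubic Taylor term of the graph over the tangent hyperplane is divisible by the quadratic term. So the level sets are ellipsoids.

Write $K_u=\{Q_u\le0\}$, with $Q_u$ a quadratic polynomial. It can be chosen smooth in $u>0$, because it is determined by the first two moments of $K_u$. Fix $u$, and take coordinates in which the quadratic part of $Q_u$ is $|x|^2$. Put $U=-\partial Q_u/\partial u$. On the level set, $\nabla Q_u=U\nabla h$, so $U>0$ there. For $x$ on the level set and $v\in E\subset T_x$,

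$$-Q_{u+\delta}(x+v)=-|v|^2+\delta\left(U+v^{\mathsf T}\nabla U+\tfrac12v^{\mathsf T}\nabla^2U\,v\right)+\kappa(x)\delta^2+O(\delta^2|v|+\delta^3).$$

The maximum over $E$ is $\delta U+\delta^2(\kappa+|\nabla_EU|^2/4)+O(\delta^3)$. The quadratic part of $Q_{u+\delta}$ on $E$ has determinant $1-\frac\delta2\operatorname{tr}_E\nabla^2U+O(\delta^2)$. These two quantities give the volume of the section, and (6) yields

$$b(x,E)=\frac{k+2}8\operatorname{tr}_E\left(\nabla^2U+\frac k{2U}\nabla U\,\nabla U^{\mathsf T}\right)+b_0(x),\tag{12}$$

where $b_0$ does not depend on $E$.

Any two hyperplanes of $T_x$ lie in a pencil, so by (11) the trace in (12) does not depend on $E$. The matrix is therefore a multiple of the identity on $T_x$. It is a positive multiple of the Hessian of $G=U^{1+k/2}$.

Scale the level set to the unit sphere. The spherical Hessian of $G$ is then $\phi$ times the metric, for some function $\phi$. Taking divergences gives $\nabla\phi=(k+1)\nabla\phi+k\nabla G$, so $\phi+G$ is constant. Along each great circle $G''+G$ is thus constant, and $G$ is a trigonometric polynomial of degree at most one. But $G^2=U^{k+2}$, with $k+2\ge3$, and $U$ is also a trigonometric polynomial. So $U$ is constant on the level set.

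It follows that $\partial Q_u/\partial u$ is a multiple of $Q_u$ plus a constant. Modulo constants, all the $Q_u$ are therefore proportional, and the ellipsoids are concentric and homothetic. Letting $u\to0$ shows that they are spheres in the original coordinates.

*Step 4: the spheres are concentric.* Let $K_u$ have centre $o(u)$ and radius $r(u)$. With $Q_u=|x-o|^2-r^2$, we have on the level set

$$U=2r\sigma,\qquad\sigma=r'+o'\cdot(x-o)/r.$$

Since $U>0$, we have $r'>|o'|$.

Suppose that $o'(u_0)\ne0$. Choose a subspace $E$, away from the poles in (8), such that $o'(u_0)$ is neither in $E$ nor orthogonal to it.

The existence of vectors $\Gamma_\alpha$ satisfying (8) at $E$ does not depend on the linear coordinates. Indeed, $t$ is a coordinate on $\mathbb R^d/E$, and $A$ changes only by a function of $E$. By the first equality in (10), the $B_\alpha$ are derivatives of $b(x,\cdot)$, which are recombined with coefficients depending only on $E$. We may therefore rotate so that $E$ has slope $S=0$. Write $o'=(w,\zeta)\in\mathbb R^2\times\mathbb R^k$, and choose $\alpha$ with $\zeta_\alpha(u_0)\ne0$. Note that $w(u_0)\ne0$.

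The planes parallel to $E$ and tangent to $K_u$ have $t=o_y+r\omega$, with $\omega$ a unit vector of $\mathbb R^2$. For these planes,

$$\sigma=r'+w\cdot\omega,\qquad\partial_tm=\omega/\sigma,\qquad A=\tfrac k2\log(r\sigma).$$

Differentiating $r\sigma=rr'+w\cdot(t-o_y)$ gives

$$r\sigma^2\,\partial_tA=\tfrac k2\left[\sigma w+\{(rr')'-|w|^2+r\,w'\cdot\omega\}\omega\right].$$

Formula (12) holds for any family of ellipsoidal level sets. Here it reads $b=k(k+2)|\Pi_Eo'|^2/(8r\sigma)+b_0(x)$, where $\Pi_E$ is the orthogonal projection on $E$. Hence

$$r\sigma^2B_\alpha=\tfrac14k(k+2)\,\zeta_\alpha\,\omega\wedge w.$$

Thus (8) becomes

$$\tfrac14k(k+2)\zeta_\alpha\,\omega\wedge w+(c_0+\eta\cdot\omega)\,\omega\wedge\Gamma_\alpha+\tfrac12\theta k(r'+w\cdot\omega)\,w\wedge\Gamma_\alpha=0,$$

where $\eta=r(\frac12\theta kw'-w)$ and $c_0$ does not depend on $\omega$. The vector $\Gamma_\alpha$ depends on neither $u$ nor $\omega$. Taking $u=u_0$ shows that it is not zero.

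The part of the equation that is even in $\omega$ is

$$(\eta\cdot\omega)(\omega\wedge\Gamma_\alpha)+\tfrac12\theta k\,r'\,w\wedge\Gamma_\alpha=0.$$

Taking $\omega$ parallel to $\Gamma_\alpha$ shows that the second term vanishes. Hence $\eta=0$ for every $u>0$.

If $\theta=0$, this gives $w=0$, a contradiction. If $\theta=1$, it gives $w(u)=w(u_0)e^{2(u-u_0)/k}$. Since $r'>|w|$, the radius grows at least as fast as a multiple of $e^{2u/k}$. Then $I=C\int e^{-u}r(u)^d\,du$ is infinite, again a contradiction. So $h$ is radial.

*Step 5: the radial profile.* Put $s=r^2$ and $a=k/2$. Under (iii), formula (6) gives $b=a(a+1)s''/(2s')$. This is constant, so $s'$ is exponential.

Under (ii), the integral in (7) is a constant $c$. Let $T$ be a standard exponential variable, and let $y_\lambda(T)=\int_0^Te^{\lambda v}dv$. As $\lambda$ increases from $-\infty$ to $1/a$, the moment $\mathbb E\,y_\lambda(T)^a$ increases continuously from $0$ to $\infty$. Choose $\lambda$ for which it equals $c$, and put $f(u)=e^{-\lambda u}s'(u)$.

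Let $T^*$ have density $y_\lambda(v)^ae^{-v}/c$ on $(0,\infty)$. Given $T^*$, let $\xi$ have density $e^{\lambda v}/y_\lambda(T^*)$ on $(0,T^*)$. Then $\xi$ has finite mean and a positive density on $(0,\infty)$. Constancy of (7) becomes

$$f(u)^a=\mathbb E\left[\mathbb E\{f(u+\xi)\mid T^*\}^a\right].$$

For $a\ge1$, Jensen's inequality gives

$$f(u)\ge\mathbb Ef(u+\xi),\qquad f(u)^a\le\mathbb Ef(u+\xi)^a.$$

For $a=1/2$, both inequalities are reversed. Let $X_j$ be the random walk from $u>0$ with steps distributed as $\xi$. In either case, one of $f(X_j)$ and $f(X_j)^a$ is a positive supermartingale, and the other satisfies the submartingale inequality.

We show that $f$ is bounded on $[u,\infty)$. The function

$$c\,s'(v)^ae^{-v}=\int_v^\infty\{s(v')-s(v)\}^ae^{-v'}dv'$$

is decreasing, so $f(v)\le C\inf_{[v-1,v]}f$. By the renewal theorem, the walk visits $[v-1,v]$ with probability bounded away from zero for large $v$. Optional stopping of the supermartingale now bounds $f(v)$.

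Thus $f(X_j)$ converges boundedly. Its limit is almost surely a constant, by the Hewitt–Savage zero–one law. The two martingale inequalities show that this constant is both at most and at least $f(u)$. Applying the same statement from $X_1$ gives $f(u+\xi)=f(u)$ almost surely. So $f$ is constant.

In both cases $s'(u)=2e^{\lambda u}$. Since $s(u)\to\infty$, we have $\lambda\ge0$, and this is (4). $\square$

The first factor is the Tierney–Kadane approximation of a scalar marginal. It involves hyperplanes, for which John's equation is not available. We treat it under the same kind of hypothesis as in Daniels's theorem.

**Theorem 2.2.** *Let $d\ge2$. Suppose that, for every frame in a non-empty open set, the first factor for $H^n$ is exact for all large integers $n$. Then $H$ is proportional to a Gaussian or Student density.*

**Proof.** Put $k=d-1$. For a unit vector $e$ and the hyperplane $F=\{e\cdot x=t\}$, write

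$$m_e(t)=h(x_F),\qquad D_e(t)=|V_F|^{-1/2},\qquad M_e(t,u)=\operatorname{vol}_k(K_u\cap F),$$

and let $\psi_e(u)=M_e(0,u)$. Then $D_e(0)=1$ and $m_e(t)=t^2/2+O(t^3)$. Also $m_e$ maps $[0,\infty)$ increasingly onto itself.

*Step 1: sections of level sets.* Up to a function of $n$, the ratio $R_n/L_n$ is

$$D_e(t)^{-1}\int_0^\infty e^{-nv}M_e\{t,m_e(t)+v\}\,dv.$$

A Laplace transform is determined by its values at large integers. Hence

$$M_e\{t,m_e(t)+v\}=D_e(t)\psi_e(v),\qquad v>0.$$

Both sides are analytic in $e$, so this holds for every unit vector.

By Brunn's theorem, $M_e(\cdot,u)^{1/k}$ is concave on its support. That support increases to $\mathbb R$ as $u\to\infty$. A non-negative concave function $g$ on $[-\rho,\rho]$ satisfies $|g(t)-g(0)|\le g(0)|t|/\rho$. Therefore $M_e(t,u)/M_e(0,u)\to1$, which means that

$$\psi_e\{v+m_e(t)\}/\psi_e(v)\longrightarrow D_e(t)\qquad(v\to\infty).$$

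So $\lim_v\psi_e(v+w)/\psi_e(v)$ exists for every $w\ge0$, and is a continuous multiplicative function of $w$. It equals $\exp\{\mu(e)w\}$, where $\mu(e)=\log D_e(1)/m_e(1)$ is non-negative and continuous. We obtain

$$D_e(t)=\exp\{\mu(e)m_e(t)\},\qquad M_e\{t,m_e(t)+v\}=\exp\{\mu(e)m_e(t)\}\psi_e(v).\tag{13}$$

*Step 2: $\mu$ is constant.* By (13), $M_e(\cdot,u)$ has derivative zero at $t=0$. By Brunn's theorem, the central section is therefore the largest. If $w_e(u)$ is the width of $K_u$ in the direction $e$, then

$$\psi_e(u)w_e(u)/d\le\operatorname{vol}_d(K_u)\le\psi_e(u)w_e(u).$$

Along the integers, $j^{-1}\log\psi_e(j)\to\mu(e)$. Thus $\mu(e')>\mu(e)$ implies $w_{e'}(j)=o\{w_e(j)\}$.

If $\mu$ were not constant, continuity would give a vector $e$ and a basis $e_1,\dots,e_d$ of unit vectors with $\mu(e_l)>\mu(e)$ for all $l$. Width is a seminorm in the direction, so $w_e(j)\le C\sum_lw_{e_l}(j)=o\{w_e(j)\}$. This is impossible.

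*Step 3: the case $d\ge3$.* Let $h_0$ be given by the formula in (4), with $\lambda=2\mu/k$. Its sections also satisfy (13), since $s(u+v)-s(u)=e^{\lambda u}s(v)$. Suppose that $h\ne h_0$, and let $P$ be the first non-zero homogeneous term of $h-h_0$. Its degree $N$ is at least three.

Fix $t$ and $r>0$. For $g(x)=\epsilon^{-2}h(\epsilon x)$, consider the set

$$\{z\in e^\perp:g(te+z)-\min_{z'\in e^\perp}g(te+z')\le r^2/2\}.$$

As $\epsilon\to0$, it tends to the ball of radius $r$. Compared with the same set for $h_0$, its boundary in the unit direction $\omega\in e^\perp$ is displaced by

$$-\epsilon^{N-2}\{P(te+r\omega)-P(te)\}/r+O(\epsilon^{N-1}).$$

On this scale, the exponential factors in (13) for $h$ and $h_0$ are both $1+O(\epsilon^2)$, and they differ by $O(\epsilon^N)$.

Let $Z(t,r)$ be the average of $P(te+r\omega)$ over $\omega$. Subtracting the two versions of (13) and comparing terms of order $\epsilon^{N-2}$ gives $Z(t,r)-P(te)=Z(0,r)$. That is,

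$$Z(t,r)=P(e)t^N+\kappa r^N$$

for some $\kappa=\kappa(e)$.

There is no term in $r^2$, so the Hessian of $P$ at $e$ has trace zero on $e^\perp$. Since $e$ is arbitrary,

$$|x|^2\operatorname{tr}\nabla^2P=N(N-1)P.$$

This equation is linear and invariant under rotations. It therefore holds for $Z$, which is the average of $P$ over the rotations fixing $e$:

$$(t^2+r^2)\{N(N-1)P(e)t^{N-2}+\kappa N(N+k-2)r^{N-2}\}=N(N-1)\{P(e)t^N+\kappa r^N\}.$$

Taking $t=0$ gives $\kappa(k-1)=0$, so $\kappa=0$. The equation then gives $P(e)=0$. As $e$ is arbitrary, this is a contradiction, and $h=h_0$.

*Step 4: the case $d=2$.* Let $\rho(\varphi,u)$ be the radial function of $K_u$, and let primes denote derivatives in $\varphi$. Take $e$ orthogonal to the direction $\varphi$. The identity $\partial_tM_e(0,u)=0$ says that $\rho'/\rho$ takes the same value at $\varphi$ and $\varphi+\pi$. Thus $\log\rho(\varphi)-\log\rho(\varphi+\pi)$ is constant. It changes sign when $\varphi$ increases by $\pi$, so it is zero.

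Differentiating the chord length twice gives $\partial_t^2M_e(0,u)=-2\{1/\rho+(1/\rho)''\}$. By (13), the same derivative is $2(\mu\rho-\partial_u\rho)$. Equate the two expressions, multiply by $\rho$ and integrate in $\varphi$. The area $\mathcal A(u)$ of $K_u$ then satisfies

$$\frac{d\mathcal A}{du}-2\mu\mathcal A=2\pi+\int_0^{2\pi}(\rho'/\rho)^2\,d\varphi.$$

On the other hand, the second derivative of $h$ along a unit tangent to the level curve is $|\nabla h|$ times its curvature. By the first identity in (13), $1/|\nabla h|$ is $e^{2\mu u}$ times the curvature. Integrating around the curve gives $d\mathcal A/du=2\pi e^{2\mu u}$.

Since $\mathcal A(0)=0$, it follows that $d\mathcal A/du-2\mu\mathcal A=2\pi$. Hence $\rho'=0$. So $h$ is radial with $ds/du=2e^{2\mu u}$, which is (4). $\square$

Theorem 2.1 also determines when the method is insensitive to the choices made in applying it.

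**Corollary 2.3.** *Let $d\ge3$, and let $\mathcal O$ be a non-empty open set of frames. Each of the following holds if and only if $H$ is proportional to a Gaussian or Student density.*

*(a) For some $q$ with $2\le q\le d-1$, the re-normalised Laplace approximation of the joint marginal density of the first $q$ coordinates is exact for every frame in $\mathcal O$.*

*(b) For every frame in $\mathcal O$, the density (3) is defined and $H(x)/\tilde p(x)$ does not depend on the evaluation point $x$.*

*(c) The density (3) is defined and is the same for all frames in $\mathcal O$.*

**Proof.** By (7), Gaussian and Student kernels have all three properties. Property (a) implies that the $q$th factor is exact, so Theorem 2.1 applies.

Under (b), the density $\tilde p$ is proportional to $p$, and so equals it. Integrating out the last coordinate shows that factor $d-1$ is exact, and Theorem 2.1 applies again.

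Finally, the last factor of (3) is a true conditional density. Hence $\tilde p/p$ is constant in the direction $\varepsilon_d$. Under (c), this holds for an open set of directions, which gives (b). $\square$

**Remark 1.** Under hypothesis (ii) of Theorem 2.1, the parameter $n$ in Step 1 is only a device for deriving the identity $J_\alpha\ell=B_\alpha\ell$. This identity holds for every $h$. Exactness is used for $H$ alone.

**Remark 2.** Part (iii) gives a dichotomy for each intermediate factor. Either it is exact in all frames for every $n$, or, in a dense set of frames, no choice of normalising constant makes its relative error $o(n^{-1})$ on a fixed neighbourhood of the mode. In the second case, third-order accuracy cannot be extended from shrinking neighbourhoods to fixed ones.

**Remark 3.** Step 5 of Theorem 2.1 adapts to a nonlinear equation the classical martingale proof of the Choquet–Deny theorem; see Doob, Snell and Williamson (1960). The computation with the spherical Hessian in Step 3 is the one familiar from Obata's theorem. In Step 4 of Theorem 2.2, the level curves move by the curve shortening flow, and we used the usual area law for that flow.

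## 3 Examples

### 3.1 Multivariate $t$ and $t$/skew-$t$

For the Student density with $\nu$ degrees of freedom, direct integration gives

$$\frac I{I^L}=\left(\frac{\nu+d}2\right)^{d/2}\frac{\Gamma(\nu/2)}{\Gamma\{(\nu+d)/2\}}.$$

For fixed $\nu$, this is $\exp\{d/2+O(\log d)\}$. In contrast, $I^{iL}=I$ in every frame.

The $t$/skew-$t$ density of Jones (2002) is a Student kernel multiplied by a function of $x_1$. When $x_1$ is taken first, it is constant on every plane in (3), so that function cancels from $R/L$. The method is again exact. With this ordering, the gap between $0.9981$ and $1$ in the experiment quoted in Section 1 is numerical error.

### 3.2 Independent components

If $H(x)=\prod_jH_j(x_j)$, every factor is exact in the coordinate frame. So the open set of frames in the theorems cannot be replaced by a single frame, or by all permutations of one.

Since $R$ and $L$ are continuous, the frames in which a given factor is exact form a closed set. For an intermediate factor, Theorem 2.1 shows that this set is nowhere dense unless $H$ is Gaussian or Student.

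### 3.3 Generalized linear mixed models

For a Poisson or logistic model with $d\ge3$ Gaussian random effects,

$$h(x)=\tfrac12x^{\mathsf T}\Sigma^{-1}x+\sum_i\{\phi(\eta_i+a_i^{\mathsf T}x)-y_i(\eta_i+a_i^{\mathsf T}x)\},$$

where $\phi(t)$ is $e^t$ or $\log(1+e^t)$ and the $a_i$ are non-zero. The assumptions of Section 2 hold.

The function $h$ is convex, so $H$ is not a Student kernel. Along a generic ray, the non-zero matrix $V-\Sigma^{-1}$ either tends to zero or is unbounded, so $H$ is not Gaussian. For every design and every data set, each intermediate factor is therefore inexact on an open dense set of frames.

## 4 Discussion

Re-normalisation adds exactly one parameter, the degrees of freedom, to the family on which Laplace's method is exact regardless of the coordinate system. This explains its performance on Student-type test problems. It also shows that such problems are exceptional, and are a poor guide to its accuracy on other heavy-tailed integrands.

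The assumption that the support is $\mathbb R^d$ matters. For $\lambda<0$, formula (4) gives the Pearson type II densities on an ellipsoid, and (7) shows that these are exact as well. We have not treated general domains, or integrands that are smooth but not analytic.

Two further questions remain open. We do not know whether a single value of $n$ suffices in Theorem 2.2. Also, our results concern the approximating densities, or the value $H(x)/\tilde p(x)$ at all evaluation points. They do not exclude that inexact factors cancel at the single point $\hat x$.

## References

Blæsild, P. and Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. *Scand. J. Statist.* **12**, 193–202.

Chib, S. (1995). Marginal likelihood from the Gibbs output. *J. Amer. Statist. Assoc.* **90**, 1313–1321.

Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika* **67**, 59–63.

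Doob, J. L., Snell, J. L. and Williamson, R. E. (1960). Application of boundary theory to sums of independent random variables. In *Contributions to Probability and Statistics*, 182–197. Stanford University Press.

Harremoës, P. (2018). Statistical inference and exact saddle point approximations. arXiv:1805.02234.

John, F. (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* **4**, 300–322.

Jones, M. C. (2002). Marginal replacement in multivariate densities, with application to skewing spherically symmetric distributions. *J. Multivariate Anal.* **81**, 85–99.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Kontsevich, M. and Odesskii, A. (2024). When the Fourier transform is one loop exact? *Selecta Math.* **30**.

Nomizu, K. and Sasaki, T. (1994). *Affine Differential Geometry*. Cambridge University Press.

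Ruli, E., Sartori, N. and Ventura, L. (2015). Improved Laplace approximation for marginal likelihoods. arXiv:1502.06440.

Tang, Y. and Reid, N. (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *J. Amer. Statist. Assoc.* **81**, 82–86.
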